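# GENERIC SMOOTHNESS AND DISTRIBUTION SENSITIVITY OF STOCHASTIC PROGRAMS WITH MEASURABLE RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic programs whose $m$-dimensional right-hand side is $A\eta$, where the $d$ risk factors $\eta$ have a bounded density with bounded support. The recourse cost need only be Borel and locally bounded. For almost every matrix $A$, the expected recourse function is of class $C^s$ whenever $0<s<d^2/(m+2d)-\sqrt{m+1}$, and no such theorem holds with $s>d^2/(m+2d)$. For $m=d$, the guaranteed order of smoothness is therefore $d/3-O(\sqrt d)$. We also prove a parametric version with a smaller exponent. When that exponent exceeds two, and the feasible set is compact with independent active gradients, the optimal solution and its multipliers are differentiable in the parameters of the distribution for almost every linear cost.

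## 1. INTRODUCTION

The programs studied here have the form

$$P(\lambda):\quad \begin{cases}\text{minimize } Z(x,\lambda)=cx+E\,Q(\eta,\xi(\lambda)-Tx) \text{ over } x\in\mathbb R^{n_1}\\ \text{subject to } g_i(x)\le0,\ i\in I_1;\quad g_i(x)=0,\ i\in I_2,\end{cases}$$

with finitely many constraints and random right-hand side

$$(1.1)\qquad \xi(\lambda)=A\eta+e(\eta,\lambda)\in\mathbb R^m .$$

Here $\eta\in\mathbb R^d$ is a vector of risk factors, $A$ is the $m\times d$ matrix of their loadings, and $\lambda\in\mathbb R^p$ perturbs the distribution. The unperturbed case is $p=0$, $e=0$. Our standing assumptions are:

(1.2) $\eta$ has a bounded density $f$ with bounded support;

(1.3) $Q:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is Borel and bounded on bounded sets;

(1.4) $e$ is Borel and $C^\infty$ in $\lambda$, and $e$ and each of its $\lambda$-derivatives are bounded on bounded sets.

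The data $f,Q,e$ do not depend on $A$. Subject to (1.3), $Q$ may be the value of a linear, nonconvex or mixed-integer program, the cost-to-go of further stages, or the indicator function of an event. We put $r=1$ if $Q(\eta,z)$ is Lipschitz in $z$, uniformly on bounded sets, and $r=0$ otherwise. The objective is $Z(x,\lambda)=cx+\Phi_A(-Tx,\lambda)$, where

$$\Phi_A(\chi,\lambda)=E\,Q(\eta,A\eta+e(\eta,\lambda)+\chi).$$

Classical sensitivity analysis needs two continuous derivatives of $Z$, and Wang [1] set out to find the problems that have them. We show that derivatives can come from the number of risk factors alone, even if neither the density nor the recourse cost is continuous. Let $C^s$ denote the local Hölder class and put

$$(1.5)\qquad s^*=\frac{d(d-p)}{m+2d}-\sqrt{m+p+1}.$$

Our results are the following.

(a) If $s^*>0$, then for almost every $A$ we have $\Phi_A\in C^s$ for all $s<r+s^*$ (Theorem 4.3).

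(b) For $p=0$, the bound $r+s^*$ cannot be replaced by any number greater than $r+d^2/(m+2d)$ (Theorem 6.1).

(c) If $Q=Q(z)$ is piecewise affine and $p<d$, the bound $r+(d-p)/2$ is valid for every $m$ (Theorem 4.6).

(d) If the bound in (a) or (c) exceeds two, and the constraints are smooth and define a compact set with independent active gradients, then for almost every $c$ the global solution and its multipliers are differentiable near a given $\lambda^0$ (Theorem 5.1).

For instance, when $p=0$ and $m\le d$, the objective is generically $C^2$ as soon as $d\ge20$. For linear recourse, $d\ge3$ suffices. The smoothness holds at *every* decision $x$, and the null set of matrices depends only on $f,Q,e$. Some matrices must be excluded, as is seen from simple recourse with $A=I$ and a discontinuous marginal density. The main results are (a) and (b). We do not close the gap $\sqrt{m+1}$ between them, and (a) is void when $m\ge d^{4/3}$.

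To prove (a) we bound one frequency band of $\Phi_A$ at a time through a high moment in $A$. Section 2 attaches a family of scales to a covariance matrix. Section 3 uses these scales to estimate Gaussian correlations of functions that are not concentrated in position and frequency, and shows how to remove the concentrated part of a bounded function. Section 4 treats the objective and Section 5 the Kuhn-Tucker points. The example behind (b) is in Section 6.

Dupačová [2] takes twice differentiability of $Z$ as a hypothesis. For linear recourse, Wang [1] derives it from a continuous density whose iterated integrals converge uniformly in all linear coordinates, and derives a Lipschitz gradient from locally bounded marginals. Schultz [3] gives conditions for Lipschitz continuity under mixed-integer recourse. The stability theorems of [4], [5] rest on convexity and growth conditions. Higher derivatives, as in [6], have been obtained from derivatives of the density.

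The closest results belong to harmonic analysis, since for $e=0$ the function $\Phi_A$ integrates $fQ$ over parallel $d$-planes in $\mathbb R^{m+d}$. The $L^2$ method of Falconer [7], see also [8], gives the exponent $(d-m)/2$, and thus nothing for $m\ge d$. Bourgain [9] and Oberlin [10] combine it with Kakeya-type estimates to bound plane integrals for much larger $m$, and [11] obtains continuity of projected measures in this way. These methods cover ranges in which (a) is void. By our calculation, which is not needed below, optimizing them with Christ's estimates [12] gives about $0.17d$ derivatives for $m=d$, whereas the true leading term is $d/3$. A related equidistribution theorem over finite fields is in [13]. The idea of discarding concentrated parts before taking high moments comes from global hypercontractivity [14], [15].

## 2. SCALES ASSOCIATED WITH A COVARIANCE MATRIX

Put $n=m+d$. In Sections 2 to 4, $N$ is a large fixed integer, $R$ is large in terms of $N$, and $L=R^{1/N^2}$. Constants $C$ may depend on $N$ but not on $R$. Constants implied by $O(1/N)$, $O(\log L)$ and $O(N^{-1}\log R)$ depend only on $m,d$. We write

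$$X\lesssim Y\quad\text{for}\quad X\le CR^{O(1/N)}Y .$$

A quantity is *negligible* if it is at most $C_jR^{-j}$ for every $j$. Finally, $q\le d$ is a positive integer, and a point of $(\mathbb R^n)^q$ is regarded as a $q\times n$ matrix $x$ with rows $x_i$ and Euclidean norm $|x|$.

The two lemmas below are variants of the matrix scaling and entropy inequalities of Brascamp-Lieb theory [16], [17]. We shall need a whole path of scalings.

**2.1 Lemma.** *Let $\Gamma$ be a symmetric $q\times q$ matrix with eigenvalues in $[\gamma_-,\gamma_+]\subset(0,\infty)$. For each $\theta\in(0,1)$ there is a unique positive diagonal matrix $D=D(\theta)=\operatorname{diag}(\tau_i(\theta))$ such that all diagonal entries of $(I+D^{-1}\Gamma D^{-1})^{-1}$ equal $1-\theta$. Moreover:*

(i) *each $\tau_i$ is nonincreasing, and $\gamma_-\le\tau_i(\theta)^2\,\theta/(1-\theta)\le\gamma_+$;*

(ii) *the matrix attached in this way to $\Gamma^{-1}$ and $\theta$ is $D(1-\theta)^{-1}$;*

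(iii) *the numbers $J_0=\int_0^{1/2}\log\det D(\theta)\,d\theta$ and $J_1=\int_{1/2}^1\log\det D(\theta)\,d\theta$ satisfy*

$$e^{2J_0}=\frac{\det(\Gamma+D(\frac12)^2)}{\det D(\frac12)},\qquad e^{2(J_0+J_1)}=\det\Gamma .$$

*Proof.* Write $D^2=\operatorname{diag}(e^{y_i})$ and $\Pi=D(\Gamma+D^2)^{-1}D=(I+D^{-1}\Gamma D^{-1})^{-1}$. Consider

$$\Psi(\theta)=\min_y\Big[\log\det(\Gamma+D^2)-(1-\theta)\sum_iy_i\Big].$$

The bracket is coercive, since the determinant is at least $\prod_i(\gamma_-+e^{y_i})$. Its gradient has entries $\Pi_{ii}-(1-\theta)$, and its Hessian has entries $\delta_{ij}\Pi_{ii}-\Pi_{ij}^2$. The off-diagonal entries are nonpositive, and the row sums $(\Pi-\Pi^2)_{ii}$ are positive. Hence the Hessian is positive definite and has an entrywise nonnegative inverse. This gives existence, uniqueness and smoothness of $y(\theta)$. Differentiating $\Pi_{ii}=1-\theta$ gives $y'(\theta)\le0$.

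The bounds in (i) follow from $\tau_i^2/(\gamma_++\tau_i^2)\le\Pi_{ii}\le\tau_i^2/(\gamma_-+\tau_i^2)$. Replacing $(\Gamma,D)$ by $(\Gamma^{-1},D^{-1})$ replaces $\Pi$ by $I-\Pi$, which proves (ii).

We have $\Psi'(\theta)=2\log\det D(\theta)$. Since $\det(\Gamma+D^2)$ exceeds both $\det\Gamma$ and $\det D^2$, also $\Psi(\theta)\ge\theta\log\det\Gamma$. Testing with very large and very small $D$ then shows that $\Psi(0+)=0$ and $\Psi(1-)=\log\det\Gamma$. Integration gives (iii). □

Call a tuple $X=(X_1,\dots,X_q)$ of dyadic cubes in $\mathbb R^n$ *$(\Gamma,\theta)$-admissible* if the side of $X_i$ is the power of two in $(\tau_i(\theta)/2,\tau_i(\theta)]$ and there is a $q\times n$ matrix $y$ with

$$|y|\le L^2,\qquad \operatorname{dist}\big(X_i,(\Gamma^{1/2}y)_i\big)\le L^2\tau_i(\theta)\quad\text{for all } i.$$

For $\theta'<\theta$, Lemma 2.1(i) shows that the dyadic ancestors of the appropriate sizes form a $(\Gamma,\theta')$-admissible tuple. We write $H$ for Shannon entropy.

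**2.2 Lemma.** *Every random $(\Gamma,\theta)$-admissible tuple satisfies*

$$H(X)\le\theta\sum_iH(X_i)+O(\log L).$$

*Proof.* Stack $B=D(\theta)^{-1}\Gamma^{1/2}$ on top of the $q\times q$ identity. For a set $J$ of $q$ rows of the resulting matrix, let $\pi_J$ be the square of their determinant divided by $\det(I+B^\top B)$. By the Cauchy-Binet formula, $\pi$ is a probability distribution, and the probability that $J$ contains row $i$ of $B$ is

$$\big(B(I+B^\top B)^{-1}B^\top\big)_{ii}=\theta .$$

Fix $J$ with $\pi_J>0$. Suppose two admissible tuples, with matrices $y,y'$, have the same $X_i$ whenever row $i$ of $B$ belongs to $J$. Then every row in $J$ maps $y-y'$ to a vector of length at most $CL^2$. By Cramer's rule, each row of $B$ is a combination of the rows in $J$ with coefficients of modulus at most $\pi_J^{-1/2}$. Hence $|B(y-y')|\le CL^2\pi_J^{-1/2}$. The specified cubes therefore leave at most $(CL^2\pi_J^{-1/2})^{nq}$ possibilities for $X$, and

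$$H(X)\le\sum_{i\in J,\ i\le q}H(X_i)+nq\log\big(CL^2\pi_J^{-1/2}\big).$$

Average with the weights $\pi_J$, and note that $\sum_J\pi_J\log(1/\pi_J)\le2q\log2$. □

## 3. FLAT FUNCTIONS AND THEIR GAUSSIAN CORRELATIONS

Let $S_b$ be the Fourier multiplier with symbol $b$. Fix an even smooth $\beta\ge0$, supported in $(-1,1)^n$, whose integer translates sum to one. For a dyadic cube $\omega$ with center $k_\omega$ and side $\rho$, put

$$\beta_\omega(k)=\beta((k-k_\omega)/\rho),\qquad v_\omega=S_{\beta_\omega}v .$$

The spectrum of $v_\omega$ lies in the concentric double $2\omega$, and the $v_\omega$ of a given side sum to $v$.

We shall use the following *localization principle*. Suppose $b$ is a sum of at most $R^C$ smooth functions, each supported in a cube of side $2\ell$ and having derivatives of order $j$ bounded by $C_j\ell^{-j}$. Then the kernel of $S_b$ has negligible $L^1$ norm outside the ball $B(0,L/\ell)$. So, in estimating $S_bu$ in $L^2(B(x,\tau))$ when $\|u\|_2\le C$, we may restrict $u$ to $B(x,\tau+L/\ell)$ with negligible error.

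Let $\mathcal V$ be the class of complex functions on $\mathbb R^n$ with $\|v\|_2\le C_0$ and spectrum in $\{|k|\le C_0R\}$, for a fixed $C_0$. Such functions satisfy $\|\hat v\|_1+\|v\|_\infty\le CR^{n/2}$. Let $\rho_0$ be the power of two in $(L^{-2}/2,L^{-2}]$.

**3.1 Definition.** *A function $v\in\mathcal V$ is $K$-flat if*

$$(3.2)\qquad\int_{B(x,\tau)}|v_\omega|^2\le K^2\rho^d\tau^m$$

*for all dyadic cubes $\omega$ of side $\rho\ge\rho_0$, all $x$, and all $\tau\ge1/\rho$.*

Flatness is preserved by translation and complex conjugation. A bounded function can be made flat by deleting a set of frequencies of controlled $d$-dimensional content.

**3.3 Lemma.** *Let $v\in\mathcal V$, $\|v\|_\infty\le C_0$ and $R^{-d}\le K\le1$. There are finitely many dyadic cubes $\omega_j$, of sides $\ell_j\ge\rho_0$, with*

$$\sum_j\ell_j^d\lesssim K^{-(m+2d)/d},$$

*and a smooth $b$, with $0\le b\le1$ and support in $\bigcup_j2\omega_j$, such that $v-S_bv$ is $K'$-flat for some $K'$ with $K\le K'\lesssim K$.*

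*Proof.* Call $\omega$ *heavy* if (3.2) fails for some $x$ and some $\tau\ge1/\rho$. Since $|v_\omega|\le C$, such a $\tau$ satisfies $C\tau^n\ge K^2\tau^{m-d}$, so $\tau\ge K^{1/d}/C$. Thus a heavy cube has

$$\|v_\omega\|_2^2\ge C^{-1}K^{(m+2d)/d}\rho^d .$$

Only $O(\log R)$ sides can occur, and $\sum\|v_\omega\|_2^2\le\|v\|_2^2$ for each side. Hence the sum of $\rho^d$ over the heavy cubes is $\lesssim K^{-(m+2d)/d}$.

Among all covers of $\bigcup_{\omega\text{ heavy}}3\omega$ by dyadic cubes of side at least $\rho_0$, choose one that minimizes $\sum\ell_j^d$. Only finitely many cubes can compete, so a minimizer exists, and it satisfies the asserted bound. Its cubes are disjoint, and by minimality

$$(3.4)\qquad\sum_{\omega_j\subset\omega}\ell_j^d\le\rho^d\quad\text{for every dyadic }\omega\text{ of side }\rho\ge\rho_0 .$$

We use the partition of unity of [18]. Order the cubes by decreasing side. Take rescaled copies $\psi_j$ of a fixed bump function, with $0\le\psi_j\le1$, $\psi_j=1$ on $\omega_j$ and support in $2\omega_j$. Put

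$$b_j=\psi_j\prod_{i<j}(1-\psi_i),\qquad b=\sum_jb_j=1-\prod_j(1-\psi_j).$$

The doubles of the cubes of any one side have bounded overlap. Leibniz's rule and summation of a geometric series therefore give $|\partial^\alpha b_j|\le C_\alpha\ell_j^{-|\alpha|}$.

If $\omega$ is heavy, then $(v-S_bv)_\omega=0$. Otherwise $(v-S_bv)_\omega=u-S_bu$, where $u=v_\omega$ obeys (3.2). Let $b^\ell$ be the sum of the $b_j$ with $\ell_j=\ell$. As there are $O(\log R)$ values of $\ell$, it suffices to prove

$$\int_{B(x,\tau)}|S_{b^\ell}u|^2\lesssim K^2\rho^d\tau^m\qquad(\tau\ge1/\rho).$$

By localization we may replace $u$ by its restriction $u'$ to $B(x,\tau+L/\ell)$, for which

$$\|u'\|_2^2\le K^2\rho^d(\tau+L/\ell)^m .$$

If $\tau\ell\ge1$, Plancherel's theorem finishes the proof.

If $\tau\ell<1$, we argue as in the large sieve [19]. By (3.4), the support of $b^\ell$ meets any ball of radius $1/\tau$ in measure at most $C\ell^n(\tau\ell)^{-d}$. Choose $w$ with $|w|\ge1$ on $B(x,\tau)$, spectrum in $B(0,1/\tau)$, and $\|w\|_2^2\le C\tau^n$. The Cauchy-Schwarz inequality, applied in the convolution $\hat w*(b^\ell\widehat{u'})$, gives

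$$\|wS_{b^\ell}u'\|_2^2\le C\ell^n(\tau\ell)^{-d}\tau^n\|u'\|_2^2=C(\tau\ell)^m\|u'\|_2^2\lesssim K^2\rho^d\tau^m .\quad□$$

The next inequality is the central step.

**3.5 Proposition.** *Let $v_1,\dots,v_q$ be $K$-flat, where $K\ge R^{-d}$, and let $R^{-2}I\le\Gamma\le L^2I$. If the $n$ columns of the $q\times n$ matrix $x$ are independent centered Gaussian vectors with covariance $\Gamma$, then*

$$\Big|E\prod_{i=1}^qv_i(x_i)\Big|\lesssim K^q(\det\Gamma)^{-d/2}.$$

*Proof.* We use the notation of Lemma 2.1 and put $D=D(\frac12)$, $t_i=\tau_i(\frac12)$ and $\theta_j=j/(2N)$. For $0<j<2N$ we have $1/(CR)\le\tau_i(\theta_j)\le CL$, so all frequency cubes below have side at least $\rho_0$. There are three steps.

i) *Reduction to a positive sum.* Expand $v_i=\sum_\omega v_{i,\omega}$ over the dyadic cubes with side in $(1/(2t_i),1/t_i]$. At most $R^C$ terms are nonzero. If $\psi$ is the density of $x$, we must add the integrals

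$$\int\prod_iv_{i,\omega_i}(x_i)\,\psi(x)\,dx .$$

Since $\hat\psi(k)=\exp(-|\Gamma^{1/2}k|^2/2)$, such an integral is negligible unless $\prod_i2\omega_i$ contains a point with $|\Gamma^{1/2}k|\le L$. In that case $(\omega_i)$ is $(\Gamma^{-1},\frac12)$-admissible.

The integral is unchanged if $\psi$ is replaced by $\psi*\kappa$, where $\kappa(x)=\prod_i\kappa_i(x_i)$ and $\hat\kappa_i=1$ on $-2\omega_i$. We can take $|\kappa_i(x_i)|\le C_jt_i^{-n}(1+|x_i|/t_i)^{-j}$ for all $j$. With negligible error in $L^1$, restrict $\psi$ to $\{|\Gamma^{-1/2}x|\le L\}$ and $\kappa$ to $\{|D^{-1}x|\le L\}$.

On the latter set, $|\kappa|$ is at most $CL^{nq}$ times the Gaussian density with column covariance $L^2D^2$. So the convolution of the restricted functions has modulus $\lesssim\det(\Gamma+D^2)^{-n/2}$. It is supported in the union of the products $\prod_iX_i$ over $(\Gamma,\frac12)$-admissible tuples. Apply the Cauchy-Schwarz inequality on each $X_i$, which contributes $t_i^{n/2}$, and then Lemma 2.1(iii). Up to a negligible term,

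$$(3.6)\qquad\Big|E\prod_iv_i(x_i)\Big|\lesssim e^{-nJ_0}\,\Sigma,\qquad\Sigma=\sum_{X,\omega}\prod_ia_i(X_i,\omega_i).$$

Here $a_i(X_i,\omega_i)=\|v_{i,\omega_i}\|_{L^2(X_i)}$, the tuple $X$ is $(\Gamma,\frac12)$-admissible, and $\omega$ is $(\Gamma^{-1},\frac12)$-admissible. The sum has at most $(CRL^3)^{2nq}$ terms.

ii) *Sums over boxes.* Let $X'$ and $\omega'$ be dyadic ancestors of the cubes used for index $i$, with sides $\tau$ and $\rho$. Then

$$(3.7)\qquad\sum_{X_i\subset X',\ \omega_i\subset\omega'}a_i(X_i,\omega_i)^2\lesssim K^2\rho^d\tau^m .$$

Indeed, $v_{i,\omega_i}=S_{\beta_{\omega_i}}u$, where $u$ is the sum of the $v_{i,\omega''}$ over the boundedly many cubes $\omega''$ of side $\rho$ whose doubles meet $2\omega'$. Localize $u$ to a ball of radius $CL\tau$ about $X'$. Then use Plancherel's theorem, the inequality $\sum\beta_{\omega_i}^2\le1$, and (3.2).

iii) *Entropy along the path of scales.* We may assume $\Sigma>0$. Choose $W=(W_i)$, $W_i=(X_i,\omega_i)$, at random with probabilities $\prod_ia_i(W_i)/\Sigma$. Then

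$$\log\Sigma=H(W)+\sum_iE\log a_i(W_i).$$

For $1\le j\le N$, let $X^j$ be the $(\Gamma,\theta_j)$-admissible tuple of ancestors of $X$. Let $\omega^j$ be the $(\Gamma^{-1},\theta_j)$-admissible tuple of ancestors of $\omega$. Put $W_i^j=(X_i^j,\omega_i^j)$, and let $W^0_i$ be constant. Thus $W^N=W$, and $W_i^j$ determines $W_i^{j-1}$.

Apply Lemma 2.2 to $X^j$ given $W^{j-1}$, and to $\omega^j$ given $(X^j,W^{j-1})$. Since dropping conditions increases entropy,

$$\begin{aligned}H(W^j|W^{j-1})&\le\theta_j\sum_i\big[H(X_i^j|W_i^{j-1})+H(\omega_i^j|X_i^j,W_i^{j-1})\big]+O(\log L)\\&=\theta_j\sum_iH(W_i^j|W_i^{j-1})+O(\log L).\end{aligned}$$

Summation by parts over $j$ gives

$$H(W)\le\frac1{2N}\sum_i\sum_{j=0}^{N-1}H(W_i|W_i^j)+O(N^{-1}\log R).$$

The terms with $j=0$ can be absorbed in the error, and $H(W_i|W_i^N)=0$. Consequently

$$\log\Sigma\le\frac1{2N}\sum_i\sum_{j=1}^N\Big[H(W_i|W_i^j)+E\log a_i(W_i)^2\Big]+O(N^{-1}\log R).$$

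By Jensen's inequality, conditionally on $W_i^j$, the bracket is at most the logarithm of the largest of the sums (3.7) over the possible boxes $W_i^j$. By Lemma 2.1(ii), these boxes have $\tau\le\tau_i(\theta_j)$ and $\rho\le1/\tau_i(1-\theta_j)$. Hence

$$\log\Sigma\le q\log K+\frac1{2N}\sum_{j=1}^N\big[m\log\det D(\theta_j)-d\log\det D(1-\theta_j)\big]+O(N^{-1}\log R).$$

By the monotonicity and the bounds in Lemma 2.1(i), this Riemann sum equals $mJ_0-dJ_1+O(N^{-1}\log R)$. Since $n=m+d$, we conclude that

$$e^{-nJ_0}\Sigma\lesssim K^qe^{-d(J_0+J_1)}=K^q(\det\Gamma)^{-d/2}.$$

The last quantity is at least $R^{-C}$, so it absorbs the negligible term in (3.6). □

## 4. DIFFERENTIABILITY OF THE OBJECTIVE

For a function $u$ on $\mathbb R^n=\mathbb R^d\times\mathbb R^m$, put

$$\mathcal Pu(A,\chi)=\int u(\eta,A\eta+\chi)\,d\eta .$$

The Fourier transform of $\mathcal Pu(A,\cdot)$ at $k$ is $\hat u(-A^\top k,k)$. Fix $M\ge1$, and let $\mu$ be Lebesgue measure on $\{A:|A|\le M\}$.

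**4.1 Proposition.** *Let $0<s<s^*$. There is $\delta=\delta(m,d,p,s)>0$ with the following property. If $|u(x)|\le C_j(1+|x|)^{-j}$ for all $j$, and the spectrum of $u$ lies in $\{R/2\le|k|\le C_0R\}$, then*

$$\mu\{A:\sup_\chi|\mathcal Pu(A,\chi)|>R^{-s}\}\le CR^{-p-\delta}.$$

*The constant $C$ depends on $u$ only through the $C_j$.*

*Proof.* Choose an integer $j\ge1$ with $j(j-1)\le m+p\le j(j+1)$, and set $q=2j$. Then

$$\Big(\frac q4+\frac{m+p}q\Big)^2=m+p+\frac14\Big(j-\frac{m+p}j\Big)^2\le m+p+\frac14 .$$

Also $q-1\le2\sqrt{m+p+1/4}<d$, because $s^*>0$. So $q\le d$. Choose $a$ with

$$(4.2)\qquad s+\frac q4+\frac{m+p}q<a<\frac{d(d-p)}{m+2d},$$

and put $K=R^{-a}$. Define $v$ by $\hat v(k)=\hat u(k)e^{|k|^2/(2R^2)}$. On the spectrum of $u$, this multiplier agrees with a dilate of a fixed test function. Thus $\|v\|_2+\|v\|_\infty\le C$. Let $v'=v-S_bv$ be given by Lemma 3.3.

i) *Moments of the flat part.* Let $G\in\mathbb R^{n\times d}$, $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^n$ have independent standard normal entries. Put

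$$F(G,x)=E_\zeta\,u(x+G\zeta)=E_{\zeta,\zeta'}\,v(x+G\zeta+\zeta'/R),$$

and define $F'$ by the last expression with $v'$ in place of $v$.

Expand $|F'(G,x)|^q$ using $q$ independent copies $(\zeta_i,\zeta_i')$. Given the $\zeta_i$, the matrix with rows $G\zeta_i+\zeta_i'/R$ has independent Gaussian columns with covariance

$$\Gamma=(\zeta_i\cdot\zeta_l)_{i,l}+R^{-2}I .$$

Outside an event of negligible probability, $\Gamma\le L^2I$. Apply Proposition 3.5 to translates of $v'$ and its conjugate. Uniformly in $x$,

$$E_G|F'(G,x)|^q\lesssim K^q\,E\prod_{i=1}^q(\sigma_i^2+R^{-2})^{-d/2},$$

where $\sigma_1\ge\dots\ge\sigma_q$ are the singular values of a $d\times q$ standard Gaussian matrix. Their classical joint density is

$$C\prod_i\sigma_i^{d-q}e^{-\sigma_i^2/2}\prod_{i<l}(\sigma_i^2-\sigma_l^2)\le C\prod_i\sigma_i^{d+q-2i}e^{-\sigma_i^2/2}.$$

With this bound the integral factors. The $i$-th factor is bounded when $2i\le q$, and is at most $CR^{2i-q-1}$ otherwise. Since $1+3+\dots+(q-1)=q^2/4$,

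$$E_G|F'(G,x)|^q\lesssim K^qR^{q^2/4}.$$

ii) *Most planes do not see the deleted frequencies.* Let $\mathcal C$ be the set of matrices $G=\binom{B}{AB}$, where $B$ is $d\times d$, $|B-I|\le\frac12$ and $|A|\le M$. On $\mathcal C$, the joint density of $(B,A)$ is bounded below. Let $\mathcal G$ consist of those $G\in\mathcal C$ with $|G^\top k|>L$ for all $k\in\operatorname{supp}b$ such that $|k|\ge R/2$. By Fourier inversion, $F-F'$ is negligible on $\mathcal G$, uniformly in $x$.

In each cube $2\omega_j$ that meets $\{|k|\ge R/2\}$, fix a point $k_j$ of that set. If $G\in\mathcal C\setminus\mathcal G$, then $|G^\top k_j|\le L+C\ell_j\le CL^3\ell_j$ for some $j$. Since $G^\top k_j$ is normal with covariance $|k_j|^2I$,

$$\operatorname{Prob}(\mathcal C\setminus\mathcal G)\lesssim\sum_j(\ell_j/R)^d\lesssim R^{a(m+2d)/d-d}.$$

iii) *The supremum over $\chi$.* For $G\in\mathcal C$,

$$\mathcal Pu(A,\chi)=|\det B|\int_{\mathbb R^d}F\big(G,(0,\chi)+Gy\big)\,dy .$$

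By the decay of $u$, the region $|y|>L$ contributes negligibly. Minkowski's inequality and the first two steps give

$$E\,1_{\mathcal G}|\mathcal Pu(A,\chi)|^q\lesssim K^qR^{q^2/4}\quad\text{for every }\chi .$$

The function $\mathcal Pu(A,\cdot)$ decays rapidly and has spectrum in a ball of radius $C_0R$ in $\mathbb R^m$. By Bernstein's inequality, up to a negligible term,

$$\sup_\chi|\mathcal Pu|^q\le CR^m\int_{|\chi|\le L}|\mathcal Pu|^q\,d\chi .$$

Markov's inequality now yields

$$\mu\{\sup_\chi|\mathcal Pu|>R^{-s}\}\lesssim R^{a(m+2d)/d-d}+R^{q(s-a)+q^2/4+m}.$$

Both exponents are less than $-p$, by (4.2). It remains to take $N$ large. □

**4.3 Theorem.** *Assume (1.2)–(1.4) and $s^*>0$. Then for almost every $A$, the function $\Phi_A$ belongs to $C^s(\mathbb R^m\times\mathbb R^p)$ for every $0<s<r+s^*$.*

*Proof.* It suffices to work on $|A|,|\chi|,|\lambda|\le M$, to fix $s\in(0,s^*)$, and to prove smoothness of all orders below $r+s$. For a bounded Borel function $h(\eta,z)$ that vanishes for large $|\eta|$, write

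$$\Phi[h](A,\chi,\lambda)=\int h(\eta,A\eta+e(\eta,\lambda)+\chi)\,d\eta .$$

On the region considered, $\Phi_A=\Phi[h]$ with $h=f(\eta)Q(\eta,z)w(z)$, for a suitable smooth cutoff $w$ of compact support.

Fix a smooth function $\phi$ that equals $1$ for $|k|\le1$ and $0$ for $|k|\ge2$. Let $h_{\le R}$ be obtained by applying the multiplier $\phi(k/R)$ in the variable $z$. Put $h_R=h_{\le R}-h_{\le R/2}$ for $R=2,4,8,\dots$

i) *One value of $\lambda$.* We claim that for every multi-index $\alpha$ in $(\chi,\lambda)$, uniformly in $|\lambda|\le M$,

$$(4.4)\qquad\mu\{\sup_\chi|\partial^\alpha\Phi[h_R]|>R^{|\alpha|-r-s}\}\le C_\alpha R^{-p-\delta}.$$

We have $R^{r-|\alpha|}\partial^\alpha\Phi[h_R]=\mathcal Pu_0$, where

$$u_0(\eta,z)=R^{r-|\alpha|}\,\partial^\alpha_{(z,\lambda)}\big[h_R(\eta,z+e(\eta,\lambda))\big].$$

This function obeys the decay bounds of Proposition 4.1 uniformly in $R$. When $r=1$, this uses the Lipschitz property and the fact that the kernel defining $h_R$ has mean zero. The $z$-frequencies of $u_0$ lie in $\{R/2\le|k|\le2R\}$.

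Smoothly cut off the $\eta$-frequencies at scale $R$, leaving those of length at most $2MR$ unchanged. This preserves the decay bounds. By the formula for its Fourier transform, the continuous function $\mathcal Pu_0(A,\cdot)$ is not altered. Proposition 4.1 gives (4.4).

ii) *All values of $\lambda$.* Take a net in $\{|\lambda|\le M\}$ of mesh $R^{-1-\delta/(2p+1)}$, with at most $CR^{p+\delta/2}$ points. Use (4.4) at these points for all derivatives up to a large fixed order. Then apply Taylor's formula in $\lambda$, estimating the remainder by the trivial bounds $|\partial^\alpha\Phi[h_R]|\le C_\alpha R^{|\alpha|}$. Each additional order in the remainder gains a factor $R^{-\delta/(2p+1)}$. We obtain

$$(4.5)\qquad\mu\{\sup_{\chi,\lambda}|\partial^\alpha\Phi[h_R]|>C_\alpha R^{|\alpha|-r-s}\}\le C_\alpha R^{-\delta/2}.$$

The right-hand sides are summable over dyadic $R$. By the Borel-Cantelli lemma and interpolation between derivatives of consecutive orders, for almost every $A$ the smooth functions $\Phi[h_{\le R}]$ converge in $C^{s'}$ for all $s'<r+s$.

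iii) *Identification of the limit.* The functions $h_{\le R}$ are uniformly bounded. By Lebesgue's differentiation theorem and Fubini's theorem, they converge to $h$ outside a bounded Borel null set $\mathcal N\subset\mathbb R^n$. It remains to show that, for almost every $A$, $\Phi[1_{\mathcal N}]=0$ for all $\chi,\lambda$ in our region.

Given a dyadic $R$, choose an open set $O\supset\mathcal N$ of measure at most $R^{-m-s}$, contained in a fixed ball. Let $h'$ be continuous with $0\le h'\le1_O$. Then $h'_{\le R'}\to h'$ everywhere as $R'\to\infty$, and

$$|\Phi[h'_{\le R}]|\le CR^m\|h'\|_1\le CR^{-s}.$$

Estimate (4.5) applies to $h'$ with $r=0$ and uniform constants. Summing it over the frequencies above $R$ gives

$$\mu\{\sup_{\chi,\lambda}\Phi[h']>CR^{-s}\}\le CR^{-\delta/2}.$$

As $h'$ increases to $1_O$, these exceptional sets increase, so the same bound holds for $1_O$. Since $1_{\mathcal N}\le1_O$ and $R$ is arbitrary, the assertion follows. □

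Call $Q=Q(z)$ *piecewise affine* if every cube can be cut into finitely many simplices, on the interior of each of which $Q$ is affine. The linear recourse functions of [1] are of this kind, with $r=1$. Finite value functions of mixed-integer linear programs with rational matrices are also piecewise affine, since on bounded sets they are minima of finitely many extended-valued polyhedral functions [20]. For such $Q$, the $L^2$ averaging of [7], [8] can replace Proposition 4.1, and the dependence on $m$ disappears.

**4.6 Theorem.** *Assume (1.2)–(1.4) and $p<d$, and let $Q=Q(z)$ be piecewise affine. Then for almost every $A$, $\Phi_A\in C^s$ for every $0<s<r+(d-p)/2$.*

*Proof.* Keep the preceding notation. Near any of its points, a simplex coincides with the cone at one of its vertices. By a partition of unity, $wQ$ is therefore almost everywhere a finite sum of test functions multiplied by indicators of simplicial cones. In the coordinates of its cone, each term has Fourier transform $O(\prod_i(1+|k_i|)^{-1})$, by integration by parts. If $r=1$, the same argument applies to $\nabla(wQ)$. Hence

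$$\int_{R/2\le|k|\le2R}|\widehat{wQ}(k)|\,dk\le CR^{-r}(\log R)^m .$$

Now

$$\Phi[h_R]=(2\pi)^{-m}\int\big(\phi(k/R)-\phi(2k/R)\big)\,\widehat{wQ}(k)\,e^{ik\cdot\chi}\,Ee^{ik\cdot\xi(\lambda)}\,dk .$$

The derivative $\partial^\alpha$ of the last two factors is $e^{ik\cdot\chi}$ times the Fourier transform, at $-A^\top k$, of a function of $\eta$. That function is independent of $A$ and $\chi$, and its $L^2$ norm is at most $CR^{|\alpha|}$. The image of $\mu$ under $A\mapsto A^\top k$ has density at most $CR^{-d}$. Plancherel's theorem and Minkowski's inequality give

$$\big\|\sup_\chi|\partial^\alpha\Phi[h_R]|\big\|_{L^2(\mu)}\le CR^{|\alpha|-r-d/2}(\log R)^m .$$

Thus (4.4) holds for every $0<s<(d-p)/2$, with some $\delta>0$, and step ii) above applies.

To identify the limit, first take $Q(z)=1_{\{a\cdot z\le0\}}$ with $a\neq0$. For each $\lambda$, the functions $\Phi[h_{\le R}]$ are mollifications of $\Phi[h]$ in $\chi$. Their continuous limit thus equals $\Phi[h]$ for almost all $\chi$. As $M$ is arbitrary, for almost every $A$ and all $\lambda$ the distribution function of $a\cdot\xi(\lambda)$ has no jumps.

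Return to the given $Q$, and apply this to the normals of countably many hyperplanes that contain its discontinuities. For almost every $A$ and all $\chi,\lambda$, the vector $\xi(\lambda)+\chi$ avoids those hyperplanes almost surely. Dominated convergence completes the proof. □

## 5. DIFFERENTIABILITY OF OPTIMAL SOLUTIONS AND LAGRANGE MULTIPLIERS

Proposition 5.1 of [1] assumes a twice differentiable objective, a second-order condition and strict complementarity. Section 4 supplies the first of these. Nondegeneracy then holds for almost every cost, by the argument of Spingarn and Rockafellar [21], which we include. No convexity is required.

**5.1 Theorem.** *Assume the hypotheses of Theorem 4.3 or Theorem 4.6, and let $\nu\ge2$ be an integer below the corresponding bound on $s$. Let $A$ lie outside the exceptional null set. Fix $T$ and $\lambda^0$, and suppose that*

(a) *the $g_i$ are of class $C^\nu$, and the feasible set is nonempty and compact;*

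(b) *the gradients of the active constraints are linearly independent at every feasible point.*

*Then for almost every $c$ there is a neighborhood of $\lambda^0$ on which*

(i) *$P(\lambda)$ has a unique global solution $x(\lambda)$ with a unique multiplier vector $u(\lambda)$, and both are of class $C^{\nu-1}$;*

(ii) *the optimal value is of class $C^\nu$.*

*Proof.* Put $z(x)=\Phi_A(-Tx,\lambda^0)$. For $I_2\subset J\subset I_1\cup I_2$, let $M_J$ be the manifold on which the $g_i$, $i\in J$, vanish and have independent gradients. The map

$$\Theta_J(x,u)=-\nabla z(x)-\sum_{i\in J}u_i\nabla g_i(x)$$

is $C^1$ from the $n_1$-dimensional manifold $M_J\times\mathbb R^J$ to $\mathbb R^{n_1}$. Its critical values form a null set by Sard's theorem. The images of the hypersurfaces $u_i=0$ are also null.

The optimal value at $\lambda^0$ is concave in $c$, and every solution is a supergradient. So the solution $x^0$ is unique for almost every $c$. Fix such a $c$ outside all the preceding null sets, and let $J$ be the active set at $x^0$. By (b), $c=\Theta_J(x^0,u^0)$ for a unique $u^0$. No component of $u^0$ vanishes, and $d\Theta_J$ is injective at this point. The latter says that the system

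$$\nabla_xZ(x,\lambda)+\sum_{i\in J}u_i\nabla g_i(x)=0,\qquad g_i(x)=0\quad(i\in J)$$

has a nonsingular Jacobian in $(x,u)$ at $(x^0,u^0,\lambda^0)$. It therefore has a locally unique solution $(x(\lambda),u(\lambda))$ of class $C^{\nu-1}$.

As $\lambda\to\lambda^0$, all global solutions tend to $x^0$ by compactness, and their multipliers tend to $u^0$ by (b). Their active set is thus eventually $J$, so they coincide with the implicit function. This proves (i). The gradient of the optimal value is $\nabla_\lambda Z(x(\lambda),\lambda)$, which is of class $C^{\nu-1}$. This proves (ii). □

## 6. AN EXAMPLE

We show that the term $d^2/(m+2d)$ cannot be increased, even if $Q$ does not depend on $\eta$. The density and the recourse cost will carry a different wave on each small cube. The cubes are just numerous enough that, for many matrices $A$, some translation brings two waves into resonance.

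**6.1 Theorem.** *Let $m,d\ge1$, $p=0$ and $e=0$. Let $r'\in\{0,1,2\}$ and $s>r'+d^2/(m+2d)$. There are a bounded density on $[0,1]^d$ and a function $Q\in C^{r'}(\mathbb R^m)$ such that $\Phi_A\notin C^s$ for a set of matrices $A$ of positive measure. For $r'=2$, the function $Q$ can be taken convex.*

*Proof.* Put $\gamma=d^2/(m+2d)$. Decreasing $s$, we may assume it is not an integer. Let $\mathcal A$ be a closed ball of matrices of full rank, with normalized Lebesgue measure $\mu$. For $f\in L^\infty([0,1]^d)$ and $Q\in C^{r'}$ supported in $[0,1]^m$, let $N_A(f,Q)\in[0,\infty]$ be the $C^s$ norm of the compactly supported function

$$\Phi_A(\chi)=\int f(\eta)Q(A\eta+\chi)\,d\eta .$$

i) *A uniform bound.* Suppose the first assertion fails. By linearity, $N_A(f,Q)<\infty$ almost everywhere for all real $f,Q$. We use Banach's continuity argument. Given $\varepsilon>0$, the sets

$$\{(f,Q):\mu\{N_A(f,Q)>j\}\le\varepsilon/16\},\qquad j=1,2,\dots,$$

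cover the product of the two Banach spaces. They are closed, by lower semicontinuity of the Hölder norm and Fatou's lemma. By Baire's theorem, one of them contains a ball. Bilinearity, followed by separation of real and imaginary parts, gives a constant $C_\varepsilon$ such that for all complex $f,Q$,

$$(6.2)\qquad\mu\{N_A(f,Q)>C_\varepsilon\|f\|_\infty\|Q\|_{C^{r'}}\}\le\varepsilon .$$

ii) *Random waves.* Let $1/\tau$ be a large integer and $R=\tau^{-(m+2d)/d}$. Then

$$\tau^d=R^{-\gamma},\qquad(R\tau)^d=\tau^{-(m+d)}.$$

Divide $[0,1]^d$ and $[0,1]^m$ into cubes of side $\tau$, with centers $\eta_i$ and $z_j$. Let $w_i,w_j'$ be rescaled smooth bump functions with values in $[0,1]$, supported inside these cubes and equal to $1$ on their middle halves.

Choose independently signs $\epsilon_i,\epsilon_j'$, vectors $l_j$ uniform in $\{R\le|l|\le2R\}\subset\mathbb R^m$, and vectors $k_i$ uniform in $B(0,C_1R)\subset\mathbb R^d$, where $C_1=1+2\max_{\mathcal A}|A|$. Put

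$$f(\eta)=\sum_i\epsilon_iw_i(\eta)e^{-\mathrm ik_i\cdot\eta},\qquad Q(z)=\sum_j\epsilon_j'w_j'(z)e^{\mathrm il_j\cdot z}.$$

Then $\|f\|_\infty\le1$ and $\|Q\|_{C^{r'}}\le CR^{r'}$.

Fix $A\in\mathcal A$. Call $(i,j)$ *resonant* if $|A^\top l_j-k_i|\le1/(\tau\sqrt d)$. Given all the $l_j$, this event has probability $c_0(R\tau)^{-d}$, with a constant $c_0>0$. So the expected number of resonant pairs is $c_0$. Two such events with different first indices are independent.

Given that $(i,j)$ is resonant, resonance of $(i,j')$ for $j'\ne j$ has probability at most $C(R\tau)^{-\min(m,d)}\le C\tau^m$, because $A$ has full rank. There are fewer than $\tau^{-m}$ choices of $j'$. The number of resonant pairs thus has bounded second moment. Hence a resonant pair exists with probability at least some $c_1>0$, independent of $A$ and $\tau$.

iii) *Resonance limits smoothness.* Condition on the frequencies, and let $(i,j)$ be resonant. Put $\chi_0=z_j-A\eta_i$ and $y=\pi l_j/|l_j|^2$, and fix an integer $\nu>s$. The finite difference

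$$\Delta=\sum_{t=0}^\nu(-1)^t\binom\nu t\Phi_A(\chi_0+ty)$$

satisfies $|\Delta|\le CR^{-s}N_A(f,Q)$. It is a bilinear form in the signs. Since $e^{\mathrm itl_j\cdot y}=(-1)^t$, the coefficient of $\epsilon_i\epsilon_j'$ has modulus

$$\Big|\sum_{t=0}^\nu\binom\nu t\int w_i(\eta)\,w_j'\big(z_j+A(\eta-\eta_i)+ty\big)\,e^{\mathrm i(A^\top l_j-k_i)\cdot(\eta-\eta_i)}\,d\eta\Big|.$$

The phase is at most $1/2$ in absolute value on the support of $w_i$. As $|y|=o(\tau)$, both bump functions equal $1$ on a ball of radius $\tau/C$ about $\eta_i$. So this modulus is at least $\tau^d/C$. Whatever the other signs are, one of the four choices of $(\epsilon_i,\epsilon_j')$ makes $|\Delta|$ at least that large.

Thus, for each $A$, we have $N_A(f,Q)\ge R^{s-\gamma}/C$ with probability at least $c_1/4$. By Fubini's theorem, some realization of $(f,Q)$ satisfies this inequality on a set of $\mu$-measure at least $c_1/4$. Since $s-\gamma>r'$, this contradicts (6.2) with $\varepsilon=c_1/8$ when $\tau$ is small.

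Finally, for $r'=2$, adding a large multiple of $|z|^2$ makes $Q$ convex and changes $\Phi_A$ only by a polynomial. □
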